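# Optimal Utility-Preserving Machine Unlearning with Stochastic Gradient Surgery

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-preserving machine unlearning minimizes an unlearning loss while allowing the retaining loss to grow by at most a given budget. Gradient surgery enforces this budget either explicitly, through gradient inner products, or implicitly, through observed losses. We determine, up to logarithmic factors, how many stochastic evaluations this problem requires for smooth nonconvex losses.

At stationarity accuracy $\epsilon$ and budget accuracy $\epsilon^2$, the answer is $\epsilon^{-4}$ for one budget, the same as for unconstrained training. It is $\epsilon^{-5}$ for two or more budgets, and also for one budget that must hold throughout training. It is $\epsilon^{-6}$ for methods that read only gradients. We prove matching upper and lower bounds in all three cases, including the dependence on noise, smoothness and both accuracies.

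The optimal one-budget method needs no tolerance schedule. A single training run serves every budget, and logarithmically many validations select the model.

## 1 Introduction

Machine unlearning (MU) edits a pre-trained model to remove unwanted content without retraining it. The edit is useful only if the model keeps its other abilities. A natural specification is a budget: reduce the unlearning loss, but let the loss on retained data rise by no more than a stated amount.

Zhou et al. [1] pursue this specification by limiting the increase of the retaining loss at every step. Solving the resulting local problem gives explicit unilateral gradient surgery. Their method, EUPMU, replaces the inner products in that rule by observed loss differences, to save a backpropagation. With minibatches, they find that this approximation outperforms the rule it approximates. They also find that it usually works better when both losses are measured on the same batch. Their analysis uses exact gradients, and they leave the choice of the per-step tolerance to empirical tuning.

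These observations raise the question of what a utility budget must cost when losses and gradients are noisy. We answer it through the following contributions.

1) **One budget costs only a final validation, up to logarithms.** We construct a training path that spends utility only at approximately Pareto stationary points. The path does not depend on the budget and contains a solution for every budget. The total cost is $\tilde O(\epsilon^{-4})$. The earlier guarantees we know for stochastic nonconvex constraints at this accuracy are of order $\epsilon^{-6}$ [2, 3].

2) **Two budgets are polynomially harder than one.** Their complexity is $\tilde\Theta(\epsilon^{-5})$. The same holds for a single budget imposed on every queried model, so the pathwise formulation of [1] has an unavoidable price. The lower bounds hold even if the unlearning loss is known and samples can be reused.

3) **Loss values give a provable advantage.** Methods that read only gradients have complexity $\tilde\Theta(\epsilon^{-6})$, whatever their batch sizes, momentum or memory. With several budgets, same-sample loss differences also give a polynomial advantage over losses measured on fresh samples.

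## 2 Background

We first describe the optimization model and explain why Pareto stationarity is too weak a goal. Appendix A compares our results with earlier work.

### 2.1 Machine Unlearning

Let $\theta_0$ be the pre-trained model and $\ell_0=\ell_u$ the unlearning loss. We allow $m\ge1$ retaining losses $\ell_1,\dots,\ell_m$, for example one per protected ability. When $m=1$, we also write $\ell_r=\ell_1$. The dimension is unrestricted.

Unilateral gradient surgery descends along $\nabla\ell_u+\lambda_t\nabla\ell_r$. The explicit rule computes $\lambda_t$ from gradients. EUPMU updates it from the change in $\ell_r$ on one batch, and EUPMU-fast uses two different batches [1].

**Assumption 2.1.** Each $\ell_i$ has a $G$-Lipschitz gradient, and $\ell_0(\theta_0)-\inf\ell_0\le\Delta$. A random sample $\xi$ provides unbiased gradient estimates with
$$\mathbb E\|\nabla\ell_i(\theta;\xi)-\nabla\ell_i(\theta)\|^2\le\sigma^2,\qquad 0\le i\le m.$$
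For $i\ge1$, these are the gradients of continuously differentiable sample losses satisfying
$$\mathbb E\,\ell_i(\theta;\xi)=\ell_i(\theta),\qquad \operatorname{Var}\ell_i(\theta;\xi)\le\tau^2.$$

**Queries.** A *value query* at $\theta$ returns the retaining losses on one sample. A *gradient query* also returns all $m+1$ gradient estimates. Each query uses a fresh sample unless we explicitly allow *sample reuse*. Algorithms may be adaptive and randomized.

An algorithm is *gradient-only* if it ignores all loss values. Explicit unilateral surgery, MGDA [4, 5] and PCGrad [6] are gradient-only.

### 2.2 Multi-Objective Optimization

A point is $\epsilon$-*Pareto stationary* if some convex combination of the loss gradients has norm at most $\epsilon$. Away from such points, the negative of the shortest convex combination is a descent direction for every loss [4, 5].

**Does Pareto Stationarity Certify Unlearning?** If $\theta_0$ minimizes the retaining loss, it is already Pareto stationary. A meaningful guarantee must also say that a retaining loss blocks further unlearning only when its budget is nearly spent.

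## 3 Optimal Utility-Preserving Machine Unlearning

This section defines the problem, presents two algorithms, and shows that they are optimal.

### 3.1 Budgeted Unlearning Problem

Write $g_i(\theta)=\ell_i(\theta)-\ell_i(\theta_0)$ for the utility lost. Fix an accuracy $\delta>0$ and budgets $B_i\ge\delta$. A point is *feasible* if $g_i(\theta)\le B_i$ for $1\le i\le m$. We want to minimize $\ell_0$ over feasible points.

**Definition 3.1.** A feasible point $\theta$ is an $(\epsilon,\delta)$-*solution* if there are weights $\mu_0,\dots,\mu_m\ge0$, summing to one, with
$$\Big\|\sum_{i=0}^m\mu_i\nabla\ell_i(\theta)\Big\|\le\epsilon,\qquad \sum_{i=1}^m\mu_i\big(B_i-g_i(\theta)\big)\le\delta. \tag{1}$$
An algorithm *succeeds* if, on every instance, it returns such a point with probability at least $3/4$. It is *safe* if, with probability at least $3/4$, it returns such a point and all its queries are feasible.

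For $\delta=\epsilon^2$, this is the usual scaling of the approximate Fritz John conditions [7]. It is natural because one descent step at gradient norm $\epsilon$ changes a smooth loss by order $\epsilon^2/G$.

Throughout, for a small absolute constant $c_*>0$, we assume
$$0<\epsilon\le\sigma,\qquad \epsilon^2/G\le\delta\le c_*\Delta,\qquad 0<\tau\le\sigma\Delta/\epsilon. \tag{2}$$
Four quantities govern the complexity:
$$N_0=\frac{G\Delta\sigma^2}{\epsilon^4},\qquad N_1=\frac{\tau^2}{\delta^2},\qquad N_2=\frac{\sigma\tau\Delta}{\epsilon\delta^2},\qquad N_3=\frac{\sigma^2\Delta^2}{\epsilon^2\delta^2}.$$
Here $N_0$ is the cost of unconstrained optimization, and $N_1$ is the cost of validating one model. The quantity $N_3$ is the cost of integrating noisy gradients along a path of length $\Delta/\epsilon$. They satisfy $N_1\le N_2=\sqrt{N_1N_3}\le N_3$.

For a failure probability $\rho\in(0,1)$, both algorithms use
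$$h=\frac{\epsilon}{8G},\qquad T=\Big\lceil\frac{32G\Delta}{\epsilon^2}\Big\rceil,\qquad \Lambda=\log\frac{5(m+1)T}{\rho}.$$

### 3.2 Gradient Surgery with Deferred Validation

Let $m=1$. If the estimated gradients admit a sufficiently good common descent direction, take a step of length $h$ along it. We call this a *free step*. Otherwise take a *paying step* that descends on $\ell_u$ alone. Continue until $\nabla\ell_u$ is small, ignoring the budget.

Every step lowers $\ell_u$, which bounds the length of the run. The retaining loss can rise only on paying steps, and every point on a paying step is $\epsilon$-Pareto stationary. Hence *every upward crossing of every budget is a solution*. Bisection finds an upward crossing even though the retaining loss is not monotone along the path. Algorithm 1 in Appendix B implements this search with noisy values.

### 3.3 Gradient Surgery with Loss Tracking

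With several budgets, or with safe queries, we monitor the losses during training. Given gradient estimates $u_i$ and conservative estimates $b_i$ of the remaining budgets, put $b_0=0$ and solve
$$V=\max_{\|d\|\le h}\ \min_{0\le i\le m}\big(b_i+\langle u_i,d\rangle\big). \tag{3}$$
This is a feasible-direction subproblem of Topkis–Veinott type [8]. The remaining budget takes the place of a tuned tolerance.

Algorithm 2 measures the losses every $k$ steps and accumulates estimated increments in between. Frequent measurements are expensive, while infrequent ones require accurate increments. Balancing the two costs gives $\sqrt{N_1N_3}$.

### 3.4 Theoretical Analysis

**Theorem 3.2 (Optimal Complexity).** Under Assumption 2.1 and (2), the smallest worst-case number of queries of a successful algorithm is as follows, up to factors polylogarithmic in $m$ and $G\Delta/\epsilon^2$.

| Algorithms | $m=1$ | $m\ge2$ |
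|---|---|---|
| Unrestricted | $N_0+N_1$ | $N_0+N_2$ |
| Safe | $N_0+N_2$ | $N_0+N_2$ |
| Gradient-only, safe or not | $N_0+N_3$ | $N_0+N_3$ |

With $G=\Delta=\sigma=\tau=1$ and $\delta=\epsilon^2$, the three expressions have orders $\epsilon^{-4}$, $\epsilon^{-5}$ and $\epsilon^{-6}$. The necessity of $N_0$ is due to Arjevani et al. [9]. The next three theorems supply the remaining bounds.

**Theorem 3.3 (One Budget).** Let $m=1$. Algorithm 1 builds its path with $O(\Lambda N_0)$ queries, without using the budget or any loss value. For any given $B_1\ge\delta$, it then returns an $(\epsilon,\delta)$-solution with probability at least $1-\rho$. The selection evaluates $O(\log T)$ models, with $O(\Lambda(1+N_1))$ value queries each.

Trying another budget therefore requires no further training.

**Theorem 3.4 (Any Number of Budgets).** With probability at least $1-\rho$, Algorithm 2 makes only feasible queries and returns an $(\epsilon,\delta)$-solution. For $k=\lceil\tau/(\sigma h)\rceil$, it uses $O(\Lambda(N_0+N_2))$ queries. For $k=T$, it is gradient-only and uses $O(\Lambda(N_0+N_3))$ queries.

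**Theorem 3.5 (Lower Bounds).** The following hold even if $\ell_0$ is known and samples may be reused arbitrarily.

1. Every successful algorithm needs $\Omega(N_1)$ queries.
2. Every successful gradient-only algorithm needs $\Omega(N_3)$ queries.
3. If $\delta\le c_*\epsilon\tau/\sigma$, every safe algorithm needs $\Omega(N_2)$ queries.
4. If $\delta\le c_*\epsilon\tau/\sigma$ and $m\ge2$, every successful algorithm needs $\Omega(N_2)$ queries.

Part 4 is the main construction. We arrange narrow valleys into a binary tree. At every fork, the first retaining loss has a valley turning one way, and the second has a valley turning the other way. A small, slowly varying offset determines which loss is binding, and hence which turn is feasible. The feasible set has no dead ends, so every solution identifies the whole sequence of turns. Each turn costs about one validation to learn.

The last theorem isolates the benefit of the same-batch differences used in EUPMU.

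**Theorem 3.6 (Same-Sample Differences).** Let $m\ge2$. A successful algorithm that uses fresh samples and makes at most $N$ queries, of which at most $N_{\rm b}$ are gradient queries, satisfies
$$N\,N_{\rm b}=\Omega(N_2^2).$$
If a sample may be evaluated at two points, then $O(\Lambda N_0)$ gradient queries and $O(\Lambda(N_0+N_2))$ value queries suffice.

In the normalization above, suppose only $\tilde O(\epsilon^{-4})$ gradient queries are allowed. Fresh samples then require $\tilde\Omega(\epsilon^{-6})$ value queries, whereas same-sample differences require only $\tilde O(\epsilon^{-5})$.

**Remark 3.7 (KKT Points).** Suppose that $\|\nabla\ell_0\|\le L$ at a solution. Suppose also that $\|\sum_{i\ge1}\pi_i\nabla\ell_i\|\ge\beta\ge4\epsilon$ there, for every probability vector $\pi$ with $\sum_i\pi_i(B_i-g_i)\le2\delta$. If $\mu_0<1/2$, then (1) gives $\beta/2\le\epsilon+\mu_0L$. Thus $\mu_0\ge\min\{1/2,\beta/(4L)\}$, and dividing (1) by $\mu_0$ gives approximate Karush–Kuhn–Tucker (KKT) conditions.

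All proofs are in Appendix C.

## 4 Conclusion

The cost of preserving utility depends on how the requirement is posed. One budget on the final model can be handled after training, by validating a few checkpoints. A second budget, or a requirement on every queried model, forces repeated measurement. Discarding loss values costs a further polynomial factor.

## References

[1] S. Zhou, T. Yu, Z. Zhang, H. Chang, X. Zhou, D. Wu, H. Zhao. Efficient utility-preserving machine unlearning with implicit gradient surgery. NeurIPS, 2025. arXiv:2510.22124.

[2] D. Boob, Q. Deng, G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Mathematical Programming*, 2023.

[3] R. Ma, Q. Lin, T. Yang. Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. ICML, 2020.

[4] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 2000.

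[5] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

[6] T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, C. Finn. Gradient surgery for multi-task learning. NeurIPS, 2020.

[7] Z. Jia, B. Grimmer. First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. *SIAM Journal on Optimization*, 2025.

[8] D. M. Topkis, A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM Journal on Control*, 1967.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[10] A. Chaudhry, M. Ranzato, M. Rohrbach, M. Elhoseiny. Efficient lifelong learning with A-GEM. ICLR, 2019.

[11] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

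[12] M. De Santis, G. Eichfelder, M. Porcelli. Objective-function free multi-objective optimization: rate of convergence and performance of an Adagrad-like algorithm. arXiv:2602.05893, 2026.

[13] D. Mahapatra, V. Rajan. Multi-task learning with user preferences: gradient descent with controlled ascent in Pareto optimization. ICML, 2020.

[14] A. Alacaoglu, S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. AISTATS, 2024.

[15] I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.

[16] I. Usmanova, K. Y. Levy. Safe primal-dual optimization with a single smooth constraint. Preprint, 2025.

[17] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

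[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.

[19] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.

[20] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

# Appendix

## A Related Work

**Machine Unlearning.** Our starting point is [1], which supplies the budgeted formulation and the comparison between gradients, same-batch differences and different-batch differences. Projection against a retaining gradient also underlies A-GEM [10] in continual learning.

**Multi-Objective Optimization.** Recent analyses of gradient aggregation [11] and of methods that never evaluate the objectives [12] give rates for Pareto stationarity. Our gradient-only lower bound is consistent with them, because that criterion does not require locating a loss level. Combining common descent with controlled ascent appears in [13]. Algorithm 1 confines ascent to approximately stationary points, which is what allows validation to be deferred.

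**Stochastic Constrained Optimization.** The closest upper bounds are those of [2, 3]. They need about $\epsilon^{-6}$ evaluations to get near an approximate KKT point under constraint qualifications, and they also cover nonsmooth weakly convex losses. Variance-reduced penalty methods reach $\tilde O(\epsilon^{-5})$ with feasibility error $\epsilon$ [14]. They assume additional smoothness and regularity but allow infeasible starts, so that setting differs from ours.

For safe queries and complementarity error $\epsilon$, nonconvex KKT bounds include $\tilde O(\epsilon^{-7})$ [15] and, for one constraint, $\tilde O(\epsilon^{-6})$ [16]. At that accuracy, Theorem 3.4 gives $\tilde O(\epsilon^{-4})$ for Fritz John points, and for KKT points under Remark 3.7. We know of no earlier separation between one and two stochastic inequality constraints.

*Borrowed techniques.* Periodic measurement combined with accumulated increments is the principle of SPIDER [17]. Integrating derivative estimates to obtain the increments is used, one derivative higher, in [18]. Our clipping argument follows [19].

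## B Algorithmic Details

"Estimate to accuracy $a$" refers to the estimator in Fact C.1. If a loop does not stop, or a step is undefined because an estimate failed, the algorithm returns $\theta_0$.

**Algorithm 1: Deferred validation** ($m=1$).

*Training.* For $t=0,\dots,T-1$:

1. Estimate $\nabla\ell_0(\theta_t)$ and $\nabla\ell_1(\theta_t)$ to accuracy $\epsilon/8$, obtaining $u_0,u_1$.
2. If $\|u_0\|\le\epsilon/2$, stop training.
3. Let $y$ be the shortest vector on the segment $[u_0,u_1]$.
4. If $\|y\|>\epsilon/2$, take the free step $\theta_{t+1}=\theta_t-hy/\|y\|$. Otherwise take the paying step $\theta_{t+1}=\theta_t-hu_0/\|u_0\|$.

*Selection.* List the endpoints of the paying steps and the last iterate in time order, without repeating an iterate, as $z_1,\dots,z_J$. When $\hat g(z_j)$ is first needed, compute it from estimates of $\ell_1(z_j)$ and $\ell_1(\theta_0)$ to accuracy $\delta/8$. Call $z_j$ *low* if $\hat g(z_j)\le B_1-\delta/2$, and *high* otherwise.

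5. If $z_J$ is low, return it.
6. Otherwise bisect the indices, keeping the left end low and the right end high, until they are adjacent. Call the resulting points $z_j,z_{j+1}$.
7. If these are not joined by a paying step, return $z_j$.
8. Otherwise return the point of $[z_j,z_{j+1}]$ at which the linear interpolation of $\hat g$ equals $B_1-\delta/2$.

**Algorithm 2: Loss tracking** (period $k$).

Set $n=\lceil512kh^2\sigma^2\Lambda/\delta^2\rceil$, $R=h\sigma\sqrt{2kn/\Lambda}$ and $\hat g_i=0$. Let $\operatorname{clip}$ denote projection onto $[-R,R]$. For $t=0,\dots,T-1$:

1. If $t$ is a positive multiple of $k$, reset each $\hat g_i$ from estimates of $\ell_i(\theta_t)$ and $\ell_i(\theta_0)$ to accuracy $\delta/16$.
2. Estimate each $\nabla\ell_i(\theta_t)$ to accuracy $\epsilon/8$, obtaining $u_i$.
3. Put $b_0=0$ and $b_i=\max\{0,B_i-\hat g_i-\delta/4\}$. Solve (3), with value $V$ and maximizer $d$.
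4. If $V\le h\epsilon/2$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-d$.
5. For $j=1,\dots,n$, draw $U_j$ uniformly from $[0,1]$ and use a fresh sample to compute
$$X_{ij}=\langle u_i-\nabla\ell_i(\theta_t-U_jd;\xi_j),\,d\rangle.$$
6. Update $\hat g_i\leftarrow\hat g_i-\langle u_i,d\rangle+\frac1n\sum_j\operatorname{clip}(X_{ij})$ for $1\le i\le m$.

## C Missing Proofs

### C.1 Tools

We use two published results, along with the inequalities of Pinsker, Fano and Ville.

**Fact C.1** (Geometric median of means [20]). Let $Y$ be a random vector with $\mathbb E\|Y-\mathbb EY\|^2\le v$, and let $\Lambda\ge1$. From $O(\Lambda(1+v/a^2))$ independent copies, one can estimate $\mathbb EY$ within distance $a$ with probability at least $1-e^{-\Lambda}$.

**Fact C.2** ([9], Theorem 3 and its proof). Let $\epsilon^2$ be at most a small constant times $G\Delta$. Consider $G$-smooth functions with initial gap at most $\Delta$ and unbiased gradient estimates of variance at most $\sigma^2$. Any randomized algorithm that finds a point of gradient norm at most $2\epsilon$ with probability $3/4$ needs $\Omega(N_0)$ gradient queries in the worst case.

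From (2),
$$4\Delta/\epsilon\le Th\le5\Delta/\epsilon,\qquad T=O(N_0),\qquad N_3/T\le N_0. \tag{4}$$
Whenever $u_i$ is accurate, smoothness gives
$$\|\nabla\ell_i(\theta)-u_i\|\le\epsilon/4\qquad\text{for }\|\theta-\theta_t\|\le h. \tag{5}$$

### C.2 Proof of Theorem 3.3

By a union bound, all estimates are accurate with probability at least $1-\rho$. We work on this event.

*The path.* The shortest vector $y$ satisfies $\langle u_i,y\rangle\ge\|y\|^2$ for $i=0,1$. By (5), both losses have directional derivative less than $-\epsilon/4$ throughout a free step. The same holds for $\ell_0$ throughout a paying step.

Every step therefore lowers $\ell_0$ by more than $h\epsilon/4$. By (4), training stops after fewer than $T$ steps. At the last iterate, $\|\nabla\ell_0\|\le5\epsilon/8$.

On a paying step, the weights defining $y$ give a combination of true gradients of norm at most $3\epsilon/4$, again by (5). Consequently, any point of a paying step with
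$$B_1-\delta\le g_1\le B_1 \tag{6}$$
is a solution.

*The selection.* Every $\hat g$ has error at most $\delta/4$. Only free steps precede $z_1$, so $g_1(z_1)\le0$ and $z_1$ is low. If $z_J$ is low, it is feasible, and it is a solution with $\mu=(1,0)$.

Otherwise bisection finds a low $z_j$ and a high $z_{j+1}$. If only free steps lie between them, then
$$B_1-3\delta/4<g_1(z_{j+1})\le g_1(z_j)\le B_1-\delta/4.$$
Since $j<J$, the point $z_j$ is an endpoint of a paying step. It satisfies (6).

If a paying step joins them, $g_1$ differs from its linear interpolation on that step by at most $Gh^2/8\le\delta/4$. At the returned point, $g_1$ is thus within $\delta/2$ of $B_1-\delta/2$. This is again (6).

The query counts follow from Fact C.1 and $J\le T$. ∎

### C.3 Proof of Theorem 3.4

*Tracking error.* Suppose $u_i$ is accurate, and condition on everything before the draw of $U_j$. Integrating along the step and using (5) gives
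$$\mathbb EX_{ij}=\langle u_i,d\rangle+g_i(\theta_{t+1})-g_i(\theta_t),\qquad \mathbb EX_{ij}^2\le h^2\Big(\sigma^2+\frac{\epsilon^2}{16}\Big)\le2h^2\sigma^2. \tag{7}$$
The error accumulated since the last reset is therefore $\frac1n\sum(\operatorname{clip}X-\mathbb EX)$. The sum has at most $kn$ terms, and each expectation is conditional on the past.

For every real $X$,
$$\exp(\pm\operatorname{clip}(X)/R)\le1\pm X/R+X^2/R^2.$$
For either sign, it follows that
$$\exp\sum\left[\pm\frac{\operatorname{clip}X-\mathbb EX}{R}-\frac{2h^2\sigma^2}{R^2}\right]$$
is a nonnegative supermartingale when stopped at the first inaccurate gradient estimate. By Ville's inequality, except with probability $2e^{-\Lambda}$, the accumulated error throughout a period is at most
$$\frac1n\Big(R\Lambda+\frac{2knh^2\sigma^2}{R}\Big)=h\sigma\sqrt{\frac{8k\Lambda}{n}}\le\frac\delta8.$$
A reset has error at most $\delta/8$. Take a union bound over all losses, periods and estimates. With probability at least $1-5(m+1)Te^{-\Lambda}=1-\rho$, every $u_i$ is accurate and $|\hat g_i-g_i(\theta_t)|\le\delta/4$ at every iteration.

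*Feasibility and progress.* On this event, if $\theta_t$ is feasible, then
$$b_i\le B_i-g_i(\theta_t)\le b_i+\delta/2,\qquad i\ge1. \tag{8}$$
If $V>h\epsilon/2$, then (3) and (5) give, for all $i\ge0$ and $0<\lambda\le1$,
$$\ell_i(\theta_t-\lambda d)-\ell_i(\theta_t)\le\lambda\big(-\langle u_i,d\rangle+h\epsilon/4\big)<\lambda(b_i-h\epsilon/4).$$
By (8), the whole step is feasible. Since $b_0=0$, the loss $\ell_0$ falls by more than $h\epsilon/4$. By induction, all queries are feasible, and the algorithm stops after fewer than $T$ steps.

*The output.* By the minimax theorem,
$$V=\min_\mu\Big(h\Big\|\sum_i\mu_iu_i\Big\|+\sum_i\mu_ib_i\Big),$$
where $\mu$ ranges over probability vectors. At termination $V\le h\epsilon/2$. A minimizing $\mu$ has gradient residual at most $5\epsilon/8$. By (8), its second sum in (1) is at most $h\epsilon/2+\delta/2\le\delta$.

*Cost.* The directions cost $O(\Lambda N_0)$ queries. By (4), tracking costs
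$$Tn=O(T+\Lambda kN_3/T).$$
There are at most $\lfloor(T-1)/k\rfloor$ resets, each costing $O(\Lambda(1+N_1))$. For $k=\lceil\tau/(\sigma h)\rceil$, equation (4) gives $kN_3/T\le N_0+N_2$ and $TN_1/k\le5N_2$. For $k=T$, there are no resets and no value is read. ∎

### C.4 Proof of Theorem 3.5, Parts 1–3

All hard instances share one unlearning loss and one noise model.

**Scales.** Fix a nondecreasing $C^\infty$ function $w$ with $w=0$ on $(-\infty,0]$, $w=1$ on $[1,\infty)$ and $w'>0$ on $(0,1)$. Put
$$\kappa=C_1\epsilon,\qquad A=C_2\delta,\qquad r=A/\kappa,\qquad S=\Delta/(2\kappa),\qquad B_i=A/2.$$
The absolute constants are chosen in this order: $C_1$ large, then $C_2$ large compared with $C_1^2$, then $c_*$ small. By (2), we have $r\le S$ and
$$A/r^2=\kappa/r\le(C_1^2/C_2)\,G. \tag{9}$$
Every population loss below has Hessian norm at most $A/r^2$ times a constant depending only on $w$. It is therefore $G$-smooth.

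Let $\theta_0=0$, and let $s$ denote the first coordinate of $\theta$. Define
$$\ell_0(\theta)=-\kappa\int_0^s\Big(1-w\Big(\frac{y-S}{r}\Big)\Big)dy.$$
Its slope is $-\kappa$ for $s\le S$, and its initial gap is at most $\kappa(S+r)\le\Delta$. Retaining losses that we do not specify are zero.

If all retaining losses are zero, (1) forces $\mu_0\ge1-2\delta/A\ge1/2$. Every solution of this *null instance* therefore has $s>S$.

**Noise.** An instance is specified by a finite vector $c$ with entries in $\{0,1\}$. Its sample losses are
$$\ell_i(\theta;\xi)=\bar\ell_i(\theta)+\sum_v\xi_v\psi_{v,i}(\theta),\qquad \xi_v\sim\mathcal N(c_v,\nu^2)\text{ independently}.$$
The functions $\bar\ell_i$ and $\psi_{v,i}$ are known. In each construction, the answer at $\theta$ depends on at most three coordinates of $\xi$, determined by $\theta$. We reveal these coordinates, which can only help the algorithm. Let $\mathbb P_c$ be the law of the resulting transcript.

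**Lemma C.3.** Let $M$ count the revealed coordinates $\xi_v$ with $c_v=1$, counting each coordinate of each sample once. Then
$$\mathrm{KL}(\mathbb P_c\|\mathbb P_0)=\frac{\mathbb E_cM}{2\nu^2},\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_c)=\frac{\mathbb E_0M}{2\nu^2}.$$
The identities also hold for a stopped transcript. With $N$ queries, both divergences are at most $3N/(2\nu^2)$.

*Proof.* Conditional on the past, a newly revealed coordinate has law $\mathcal N(c_v,\nu^2)$. It contributes $c_v^2/(2\nu^2)$ to the chain rule for relative entropy. Previously revealed coordinates and the algorithm's own randomness contribute nothing. ∎

Parts 1–3 are one-dimensional, with $\bar\ell_1=0$.

**Part 1.** Use the single function $\psi(s)=Aw(s/S)$. Take $\nu$ to be a small constant times $\tau/A$. The value variance is at most $\tau^2$. The gradient variance is at most $\sigma^2$, because $\tau/S=O(\sigma)$ by (2).

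For $c=0$, every solution has $s>S$. For $c=1$, all such points are infeasible. A successful algorithm therefore makes the two transcripts differ by at least $1/2$ in total variation. Pinsker's inequality and Lemma C.3 give $N=\Omega(\nu^2)=\Omega(N_1)$.

**Part 2.** Take a finite smooth partition of unity $(\chi_v)$ on $[0,S]$. Let each support have length at most $\zeta$, with at most two functions nonzero at any point. With $\psi$ as above, set
$$\psi_v(s)=\int_0^s\psi'(y)\chi_v(y)\,dy,\qquad \nu=\sigma/\|\psi'\|_\infty.$$
A gradient depends on at most two coordinates of $\xi$ and has variance at most $\sigma^2$. The value variance is
$$\nu^2\sum_v\psi_v(s)^2\le\nu^2A\zeta\|\psi'\|_\infty,$$
which is at most $\tau^2$ for small $\zeta$.

The vectors $c=0$ and $c=\mathbf 1$ give the same two population losses as in Part 1. A gradient-only algorithm thus needs $\Omega(\nu^2)=\Omega(\sigma^2S^2/A^2)=\Omega(N_3)$ queries.

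**A reduction for Parts 3 and 4.** Put $H=\tau/\sigma$. The additional hypothesis on $\delta$ gives $H\ge r$. If $H>S/16$, then $N_2=N_1\Delta/(\epsilon H)=O(N_1)$, and Part 1 suffices. We may therefore assume $r\le H\le S/16$. Write
$$w_l(s)=w(s/H-l+1)$$
for the switch that rises on $[(l-1)H,lH]$.

**Part 3.** Let $K=\lfloor S/H\rfloor$. Put $\psi_l=A(w_l-w_{l+1})$ for $1\le l<K$, and $\psi_K=Aw_K$. At most two of these functions matter at any point. Taking $\nu$ to be a small constant times $\tau/A$ meets both variance bounds.

Instance $j$ has $c_l=1$ exactly when $l\ge j$. Its retaining loss is $Aw_j$, so every point with $s\ge jH$ is infeasible. Let $E_j$ be the event that a query or the output has $s\ge jH$. For a safe algorithm, $E_j$ has probability at least $3/4$ on the null instance and at most $1/4$ on instance $j$.

Stop the transcript when such a point is first chosen, before any answer there is given. No coordinate $l>j$ has been revealed by then. Let $n_j$ be the total number of queries revealing coordinate $j$. Pinsker's inequality and Lemma C.3 give
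$$\frac12\le\frac{\mathbb E_0n_j}{2\nu^2}.$$
Since $\sum_jn_j\le2N$, we obtain $N\ge K\nu^2/2=\Omega(N_2)$. ∎

### C.5 Proof of Theorem 3.5, Part 4

We construct $2^K$ instances with disjoint solution sets. The construction works for any $H\ge r$ and any integer $K\ge1$ with $4KH\le S$. Write $\theta=(s,x)\in\mathbb R\times\mathbb R^K$, and index the two retaining losses by $a\in\{+1,-1\}$.

**The tree.** Stage $j$ is the interval $4(j-1)H\le s\le4jH$. Extend stage $1$ to $-\infty$ and stage $K$ to $+\infty$. For a word $v\in\{\pm1\}^j$, with $0\le j\le K$, define a curve
$$\gamma_v(s)=3H\sum_{l=1}^jv_l\,w_{4l-2}(s)\,e_l.$$
Define a narrow bump and a wide bump around it:
$$p_v=1-w\Big(\frac{\|x-\gamma_v(s)\|^2}{r^2}\Big),\qquad q_v=1-w\Big(\frac{\|x-\gamma_v(s)\|^2}{H^2}-1\Big).$$
Thus $p_v>0$ exactly when $\|x-\gamma_v(s)\|<r$, and $q_v=1$ there. Also $q_v=0$ when $\|x-\gamma_v(s)\|\ge\sqrt2H$.

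At a fixed $s$ in stage $j$, the curves have the following *separation property*. Words that differ in their first $j-1$ letters give points at least $6H$ apart. The two children of a word of length $j-1$ coincide for $s\le(4j-3)H$, and they are $6H$ apart for $s\ge(4j-2)H$.

**The known part.** In stage $j$, put
$$\Pi_a=\sum_{|v|=j-1}\big(p_{(v,a)}+w_{4j-1}\,p_{(v,-a)}\big),\qquad \bar\ell_a=A(2-\Pi_a).$$
At each fork, the valley of loss $a$ follows child $a$. Its valley along the other child appears only after the children have separated.

By separation, at most one term of $\Pi_a$ is nonzero at any point, so $0\le\Pi_a\le1$. Near the boundary between stages $j$ and $j+1$, both formulas equal $\sum_{|v|=j}p_v$. Hence $\Pi_a$ is smooth.

**The hidden part.** Define a partition of unity in $s$ by
$$\alpha_0=1-w_1,\qquad \alpha_j=w_{4j-3}-w_{4j+1}\quad(1\le j<K),\qquad \alpha_K=w_{4K-3}.$$
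Let $\eta_j=w_{4j-3}-w_{4j}$. This function is supported in stage $j$ and equals one on
$$I_j=[(4j-3)H,(4j-1)H].$$
Set $\psi_{\emptyset,a}=-A\alpha_0q_\emptyset$. For $|v|=j\ge1$, set
$$\psi_{v,a}=-A\big(\alpha_j+\mathbf 1[v_j\ne a]\,\eta_j\big)q_v.$$

For a secret word $\omega\in\{\pm1\}^K$, let $c_v=1$ exactly when $v$ is a prefix of $\omega$. For a prefix of length $j$, we have $\gamma_v=\gamma_\omega$ on the supports of $\alpha_j$ and $\eta_j$. In stage $j$, the population losses are therefore
$$\ell_a=A\Big(2-\Pi_a-\big(1+\mathbf 1[\omega_j\ne a]\,\eta_j\big)q_\omega\Big). \tag{10}$$
They vanish at $\theta_0$, so $g_a=\ell_a$.

**Regularity.** Only one coordinate of $\gamma_v$ moves at a time. Hence $\|\gamma_v'\|=O(1)$ and $\|\gamma_v''\|=O(1/H)$, independently of $K$. The first and second derivatives of $p_v$ have norms $O(1/r)$ and $O(1/r^2)$. Those of $q_v$ and of the switches have norms $O(1/H)$ and $O(1/H^2)$.

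By (9) and (10), the losses are $G$-smooth, and
$$\|\nabla\ell_a\|\le C_0\kappa$$
for a constant $C_0$ depending only on $w$.

In stage $j$, only words of length $j-1$ or $j$ can have $\psi_{v,a}\ne0$. At any point, these words share their first $j-1$ letters, so there are at most three of them. Each $\psi_{v,a}$ is smooth and nonpositive, so its gradient vanishes wherever it does.

Finally, $|\psi_{v,a}|\le2A$ and $\|\nabla\psi_{v,a}\|=O(A/H)$. Take
$$\nu=c_1\sigma H/A \tag{11}$$
for a small absolute constant $c_1$. The gradient variance is at most $\sigma^2$. If $H\le\tau/\sigma$, the value variance is at most $\tau^2/2$.

**Lemma C.4.** Every solution of instance $\omega$ satisfies $s>S$ and $\|x-3H\omega\|<r$. In particular, $\operatorname{sign}(x)=\omega$.

*Proof.* Let $(s,x)$ be a solution in stage $j$, and put $a=\omega_j$.

*The point lies in the correct valley.* Feasibility and (10) give $2-\Pi_a-q_\omega\le1/2$. Both $\Pi_a$ and $q_\omega$ are therefore positive. The nonzero term of $\Pi_a$ belongs to a curve within distance $r+\sqrt2H<6H$ of $\gamma_\omega(s)$. By separation, this term is $p_\omega$.

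At this $s$, and for all nearby $x$, we consequently have
$$\ell_a=A(1-p_\omega),\qquad \ell_{-a}=A(1-\Pi_{-a}-\eta_j).$$
If $s\in I_j$, then $\ell_{-a}\le0$. If $s\notin I_j$, either the children coincide or $w_{4j-1}=1$. In both cases $\Pi_{-a}=p_\omega$.

*The retaining losses carry little weight.* Call a retaining loss *tight* if its value is at least $A/4$. The preceding formulas show that every tight loss has the same $x$-gradient, namely $-A\nabla_xp_\omega$.

If a tight loss exists, then $1/4\le1-p_\omega\le1/2$. Thus $z=\|x-\gamma_\omega(s)\|^2/r^2$ lies in a fixed compact subinterval of $(0,1)$, and
$$A\|\nabla_xp_\omega\|=2\kappa\sqrt z\,w'(z)\ge c_0\kappa,$$
where $c_0>0$ depends only on $w$.

Let $\mu'$ be the total weight of the tight losses in (1), and $\mu''$ that of the other retaining losses. The latter have slack greater than $A/4$, so $\mu''\le4/C_2$. Since $\ell_0$ does not depend on $x$, the $x$-component of (1) gives
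$$\mu'c_0\kappa\le\epsilon+\mu''C_0\kappa.$$
For sufficiently large $C_1$ and $C_2$, it follows that
$$\mu'+\mu''\le\frac1{c_0C_1}+\frac4{C_2}\Big(1+\frac{C_0}{c_0}\Big)\le\frac1{2(1+C_0)}.$$

*The point lies beyond the last fork.* If $s\le S$, the $s$-component of the weighted gradient has magnitude at least
$$\kappa\big(1-(1+C_0)(\mu'+\mu'')\big)\ge\kappa/2>\epsilon.$$
This contradicts (1). Hence $s>S\ge4KH$, where $\gamma_\omega(s)=3H\omega$. Since $p_\omega>0$, the lemma follows. ∎

**Completing the proof.** Take $H=\tau/\sigma$ and $K=\lfloor S/(4H)\rfloor\ge4$. Choose $\omega$ uniformly, and write $\mathbb P_\omega$ for its transcript law. By Lemma C.4, a successful algorithm recovers $\omega$ with probability at least $3/4$. Fano's inequality gives
$$\frac K3\le\Big(\frac{3K}4-1\Big)\log2\le I(\omega;\text{transcript})\le\max_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0). \tag{12}$$
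Here $\mathbb P_0$ serves only as a reference measure. Lemma C.3 and (11) now yield
$$N=\Omega(K\nu^2)=\Omega\Big(\frac{\sigma\Delta}{\epsilon\tau}\cdot\frac{\tau^2}{\delta^2}\Big)=\Omega(N_2).\qquad∎$$

**Remark.** Since $\|\nabla^2\psi_{v,a}\|=O(A/H^2)$, these sample gradients are mean-square Lipschitz with constant $O(G+\sigma^2/\tau)$. Variance reduction therefore cannot remove the $\epsilon^{-5}$ barrier.

### C.6 Proof of Theorem 3.2

Theorems 3.3 and 3.4, with $\rho=1/4$, give all the upper bounds.

For the term $N_0$, take zero retaining losses and $B_i=2\delta$. Every solution has $\mu_0\ge1/2$, and hence $\|\nabla\ell_0\|\le2\epsilon$. By Fact C.2, $\Omega(N_0)$ gradient queries are necessary.

Theorem 3.5 gives the other terms, except for $N_2$ when $\delta>c_*\epsilon\tau/\sigma$. In that case, (2) gives
$$N_2\le\frac{\sigma^2\Delta}{c_*\epsilon^2\delta}\le\frac{N_0}{c_*},$$
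so the bound $\Omega(N_0)$ suffices. ∎

### C.7 Proof of Theorem 3.6

*Upper bound.* In Algorithm 2, replace $X_{ij}$ by
$$\langle u_i,d\rangle+\ell_i(\theta_{t+1};\xi_j)-\ell_i(\theta_t;\xi_j).$$
This is the average of the original $X_{ij}$ over $U_j$. It has the same mean and, by Jensen's inequality, no larger second moment. Thus (7) and the rest of Section C.3 remain valid. Tracking now uses only value queries.

*Lower bound.* Section C.6 gives $N=\Omega(N_2)$ and $N_{\rm b}=\Omega(N_0)$. For a large absolute constant $C_3$, put
$$K=\lceil C_3N/N_1\rceil,\qquad H=S/(4K).$$
Since $N_2/N_1=\sigma\Delta/(\epsilon\tau)\ge1$, we have $K\ge4$, $K=O(N/N_1)$ and $H\le\tau/\sigma$. As $N_1N_3=N_2^2$, it suffices to prove $N_{\rm b}=\Omega(N_3/K)$.

If $H<r$, then $K=\Omega(\Delta/\delta)$. Hence $N_3/K=O(N_0)$, and we are done.

Otherwise use the construction of Section C.5 with these $H$ and $K$. Add an independent $\mathcal N(0,\tau^2/2)$ constant to each of the two sample losses. Assumption 2.1 still holds.

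On a gradient query, reveal the added constants and the relevant coordinates of $\xi$. The contribution to relative entropy is at most $3/(2\nu^2)=O(K^2/N_3)$.

On a value query, reveal only the losses. The sample is fresh, so the answer is Gaussian conditional on the past. Its covariance is the same under $\mathbb P_\omega$ and $\mathbb P_0$, and is at least $(\tau^2/2)I$. Each of its two means differs by at most $2A$. The contribution is at most $8A^2/\tau^2=O(1/N_1)$.

Inequality (12) becomes
$$K\le C\Big(\frac N{N_1}+\frac{K^2N_{\rm b}}{N_3}\Big),$$
where $C$ does not depend on $C_3$. Taking $C_3\ge2C$ gives $N_{\rm b}\ge N_3/(2CK)$. ∎

## D Limitations

The results concern the optimization of a given unlearning loss. They certify neither global optimality nor the removal of information, and we report no experiments. We do not claim that EUPMU itself attains the optimal rates.

The separations require a fine budget accuracy. With the other parameters fixed, $N_3$ dominates $N_0$ when $\delta\ll\epsilon$, and $N_2$ does so when $\delta\ll\epsilon^{3/2}$.

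In the hard instances, $\theta_0$ is within $O(\delta)$ of minimizing every retaining loss, and the retaining gradients are small. This fits unlearning from a well-trained model. We do not claim the lower bounds under a constraint qualification whose constant is independent of $\epsilon$.
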